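# Wandering of weights along global minimizers in wide neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the weights of an infinitely wide network settle down once the target function has been learned. For linear free-knot splines and a class of smooth convex targets, we construct solutions of the mean-field transport equation whose loss tends to zero and whose weight distribution accumulates at every point of an infinite-dimensional set of global minimizers. Such a solution can start arbitrarily close to any point of this set, so none of these minimizers is Lyapunov stable, even under perturbations with smooth densities. For the target $x^2$ we find a bounded solution that winds forever around an explicit loop of minimizers, and we show that convergence to a global minimizer is exceptional in the sense of Baire category.

## 1 Introduction

In the large-width limit, gradient descent in a shallow network becomes a transport equation for the distribution of the weights [5, 13, 16, 18]. Much of the theory of this equation concerns whether the loss tends to its minimum. Under assumptions on the activation and the initial support, it does so provided that the distribution, or its velocity field, converges [5, 15, 17]. Convergence itself, with polynomial rates, has been proved for small initial loss and Sobolev-regular data, in models where the minimizer is unique after a reduction by symmetry [6].

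In general, however, many distributions represent the same function. Yarotsky [18, section 2.5] asks which of them is selected. His answer, obtained by linearization, is that the component of a perturbation along the set of minimizers stays frozen while the rest decays. This agrees with finite-dimensional experience. For an analytic or semialgebraic loss, bounded gradient trajectories converge and minimizers are Lyapunov stable [1, 10]. The classical nonconvergent gradient flows use specially designed non-analytic losses [14], and the drift along minimizers studied in machine learning is driven by noise [11].

The goal of this paper is to find out how far noiseless gradient descent can move the weights when the loss is already arbitrarily small. We work with the free-knot spline model of [18] and convex targets. In section 2 we show that it can move them from any minimizer with nonnegative output weights to any other, up to an arbitrarily small error and leaving aside inactive neurons. In fact, a single trajectory can approach all these minimizers infinitely often (Theorem 1). In section 3 we specialize to the target $x^2$. There the same behavior arises from almost pointlike initial distributions. We also construct a bounded trajectory with a limit cycle (Theorem 2), and prove that a generic trajectory does not converge to a global minimizer (Theorem 3).

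The mechanism uses the spurious stationary points found in [18] for the target $x^2$: splines with finitely many equidistant knots. Their knot positions do not depend on how many neurons sit at each knot. When one cluster of neurons splits, all clusters must shift to make room for the new knot, so a suitable order of splittings can move the neurons anywhere. Infinitely many splittings can be encoded in the fine structure of the initial distribution.

Instability under splitting is known [7, 8, 12], and was observed for a single knot in [18]. Our uniqueness statement for stationary splines is a variant of a theorem of Barrow, Chui, Smith and Ward [3]. Passing along a chain of saddles by nested perturbations is the idea behind Arnold's transition chains [2], and solutions with very large limit sets are known for the rescaled heat equation [4]. The new step here is the control of every transition, for arbitrary cluster sizes, which allows the flow to be steered.

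We do not claim that our nonconvergent solutions have densities. For densities we obtain arbitrary finite itineraries, and we leave open whether a density can wander forever. We also do not treat minimizers with negative output weights.

## 2 General theory

### 2.1 The spline model and its global minimizers

A neuron has weights $\mathbf w=(c,h)\in\mathbb R^2$, and we call $h$ its knot. For a probability distribution $p$ on $\mathbb R^2$ with finite second moment, the prediction, the error and the loss are
$$\widehat f(x)=\int c(x-h)_+\,dp,\qquad e=\widehat f-f,\qquad L=\frac12\int_0^1e^2\,dx .$$
Throughout, the ground truth $f$ satisfies
$$f\in C^\infty[0,1],\qquad f(0)=f'(0)=0,\qquad f''>0\ \text{ on }[0,1].\tag{1}$$
We write $\operatorname{dist}$ for the quadratic Wasserstein distance. The loss is continuous in this distance.

The transport equation of [18] is
$$\partial_tp=\nabla_{\mathbf w}\cdot\big(p\,\nabla_{\mathbf w}(c\,u(h))\big),\qquad u(h)=\int_0^1e(x)(x-h)_+\,dx .$$
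The function $u$ is $C^1$. It is affine on $(-\infty,0]$, vanishes on $[1,\infty)$, and satisfies $u''=e$ on $(0,1)$.

We solve the equation by characteristics. Label the neurons by $s\in[0,1]$, and call a function $\mathbf W=(c,h)\in L^\infty([0,1];\mathbb R^2)$ a *state*. Its law under Lebesgue measure is $p$, and it evolves by
$$\dot c=-u(h),\qquad \dot h=-c\,u'(h).\tag{2}$$
On bounded subsets of $L^\infty$, the right-hand side is Lipschitz in both the $L^\infty$ and the $L^2$ norm. Along solutions,
$$\dot L=-\|\dot{\mathbf W}\|_2^2.\tag{3}$$
Since $|u(h)|\le(1+|h|)\|e\|_2$ and $|u'|\le\|e\|_2$, solutions exist for all $t\ge0$. By Gronwall's inequality in $L^2$, the law $p_t$ depends only on $p_0$. It depends continuously on $p_0$ when the initial supports lie in a fixed compact set.

Let $\mathcal M$ be the set of distributions $\pi$ on $[0,\infty)\times[0,1]$ with finite second moment such that
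$$\int c\,\psi(h)\,d\pi=\int_0^1\psi(h)f''(h)\,dh\qquad\text{for all }\psi\in C[0,1].$$
Equivalently, $\pi$ has zero loss and gives no mass to the inactive neurons $\{c>0,\ h=1\}$. The set $\mathcal M$ is convex and infinite-dimensional. For example, every positive step function $\gamma$ with $\int_0^1f''/\gamma=1$ defines an element
$$\pi[\gamma]=\delta(c-\gamma(h))\,\frac{f''(h)}{\gamma(h)}\,\mathbf 1_{[0,1]}(h)\,dc\,dh.\tag{4}$$

**Theorem 1.** *For every $\pi\in\mathcal M$ and $\epsilon>0$ there is a compactly supported $p_0$ with $\operatorname{dist}(p_0,\pi)<\epsilon$ such that $L(p_t)\to0$ and every element of $\mathcal M$ is a limit point of $p_t$ as $t\to\infty$.*

Mollifying $p_0$ and using continuous dependence on finite time intervals, we get the following consequence.

**Corollary.** *For any $\pi^0,\dots,\pi^k\in\mathcal M$ and $\epsilon>0$ there are a smooth compactly supported density $p_0$ with $L(p_0)<\epsilon$, and times $0=t_0<\dots<t_k$, such that $\operatorname{dist}(p_{t_i},\pi^i)<\epsilon$ for all $i$. In particular, no element of $\mathcal M$ is Lyapunov stable.*

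For the same reason, a network of $N$ neurons sampled independently from this density follows the same itinerary with probability tending to 1 as $N\to\infty$.

The rest of this section proves Theorem 1. The letter $C$ denotes positive constants that may change from line to line.

### 2.2 Stationary splines

A set $\Xi\subset(0,1)$ of $n-1$ points cuts the label interval into $n$ *cells*, with lengths $m_1,\dots,m_n$ from left to right. The states that are constant on the cells form a space $V_\Xi\cong\mathbb R^{2n}$ invariant under (2). If cell $j$ carries the weights $(c_j,h_j)$, then
$$\widehat f(x)=\sum_{j=1}^na_j(x-h_j)_+,\qquad a_j=m_jc_j.\tag{5}$$
For equal cells, (2) is the usual gradient flow of a network of width $n$. We call a state in $V_\Xi$ *ordered* if all $a_j>0$ and $h_1<\dots<h_n<1$. We set $h_{n+1}=1$.

Consider the $L^2$ regression line of $f$ on the interval with endpoints $h$ and $h+d$, where $d$ may have either sign. At the point $h$, the function $f$ exceeds this line by
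$$E(h,d)=d^2\int_0^1y(1-y)^2f''(h+yd)\,dy>0,\tag{6}$$
and the slope of the line is
$$\int_0^16y(1-y)f'(h+yd)\,dy.\tag{7}$$
Indeed, on $[0,1]$ the line has intercept $\int(4-6y)f$ and slope $\int(12y-6)f$. The formulas follow by integrating by parts and rescaling.

**Proposition 1.** *An ordered stationary state with $n$ cells has the following properties.*

1. *We have $h_1>0$, and $\widehat f$ is the regression line of $f$ on each $[h_j,h_{j+1}]$. In particular, $e(h_j)<0$.*
2. *The numbers $h_1$ and $d_j=h_{j+1}-h_j$ are at most $C/n$, where $C$ depends only on $f$.*
3. *There is $n_0=n_0(f)$ such that for $n\ge n_0$ the numbers $a_j,h_j$ are determined by $n$. In particular, they do not depend on $\Xi$.*

*Proof.* Since $c_j>0$, stationarity gives $u(h_j)=u'(h_j)=0$, and the same holds at $h_{n+1}$. As $u''=e$, the error is orthogonal to affine functions between any two double zeros of $u$ in $[0,1]$.

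If $h_1\le0$, then $0$ is also a double zero, so the first affine piece of $\widehat f$ is a regression line. By (6) this gives $\widehat f(0)<f(0)=0$, which is impossible. This proves part 1. Continuity of $\widehat f$ at the knots now reads
$$f(h_1)=E(h_1,d_1),\qquad E(h_j,-d_{j-1})=E(h_j,d_j)\quad(2\le j\le n).\tag{8}$$
Parts 2 and 3 are derived from (8) in Appendix A.1. ∎

### 2.3 Trapping regions

Let $L_n$ be the infimum of the loss over sums (5) with $a_j\ge0$ and $h_j\in\mathbb R$, and let $L_0=\frac12\|f\|_2^2$. Each such sum is affine on an interval of length $1/(n+1)$, so $L_n>0$. Riemann sums for $f(x)=\int_0^1f''(h)(x-h)_+dh$ show that $L_n\to0$. For $\Xi$ with $n$ cells, define
$$\Omega_\Xi=\{\mathbf W\in V_\Xi:\ \mathbf W\text{ is ordered and }L(\mathbf W)<L_{n-1}\}.$$
In this region knots cannot overtake one another, because at a collision the network would have only $n-1$ terms.

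**Proposition 2.** *A trajectory starting in $\Omega_\Xi$ stays in a compact subset of $\Omega_\Xi$.*

*Proof.* Fix $\ell<L_{n-1}$ and consider the ordered states with $L\le\ell$. The terms of (5) are nonnegative, so each is bounded in $L^2$.

First, $h_n$ stays away from 1. Otherwise there is a sequence of such states in which some knots tend to 1 while the others stay away from 1. Delete the terms of the first kind. The remaining sums are uniformly bounded, and they agree with $\widehat f$ outside intervals of vanishing length. Their loss is therefore at most $\ell+o(1)$, which contradicts the definition of $L_{n-1}$. It follows that $a_j$, $a_j(1-h_j)$ and $\sup\widehat f$ are bounded.

Next, the $L^2$ distance from $\widehat f$ to any sum of $n-1$ nonnegative terms is at least $\sqrt{2L_{n-1}}-\sqrt{2\ell}>0$. Deleting term $j$ shows that $a_j(1-h_j)\ge1/C$. Merging terms $j$ and $j+1$ at the $a$-weighted mean of their knots changes $\widehat f$ only on $[h_j,h_{j+1}]$, and by a bounded amount. Hence $[h_j,h_{j+1}]\cap[0,1]$ has length at least $1/C$. In particular,
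$$h_2\ge1/C,\qquad a_j\ge1/C\quad(j\ge2).\tag{9}$$

Thus, for each $H$, the ordered states with $L\le\ell$ and $h_1\ge-H$ form a compact set. By (3), a trajectory cannot leave $\Omega_\Xi$ in finite time. It remains to bound $h_1$ from below along the trajectory, which we do in Appendix A.2. ∎

Suppose that $n\ge n_0$ and $L_n<L_{n-1}$. Any sum of $n$ nonnegative terms with loss below $L_{n-1}$ is, after sorting, the prediction of a state in $\Omega_\Xi$. So $\Omega_\Xi$ is nonempty, and the infimum of $L$ on it is $L_n$. By Proposition 2 and (3), a trajectory in $\Omega_\Xi$ has limit points, and all of them are ordered and stationary. By Proposition 1 there is only one such state, which we denote by $\mathbf S_\Xi$. We conclude that
$$\text{every trajectory in }\Omega_\Xi\text{ converges to }\mathbf S_\Xi,\qquad L(\mathbf S_\Xi)=L_n.\tag{10}$$
We enlarge $n_0$, if necessary, so that $L_{n_0}<L_{n_0-1}$.

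### 2.4 Splitting a knot

For two distinguished cells with weights $(c^\pm,h^\pm)$, put $\Delta c=c^+-c^-$ and $\Delta h=h^+-h^-$. Let $\mathcal C$ be the cone $\{|\Delta c|\le\Delta h\}$.

**Proposition 3.** *Let $\mathbf S\in V_\Xi$ be a stationary state in which both distinguished cells carry the weights $(c_*,h_*)$, with $c_*>0$, $0<h_*<1$ and $e(h_*)<0$. Then there are $r,\lambda>0$ such that $\frac d{dt}\Delta h\ge\lambda\Delta h$ on the part of $\mathcal C$ inside the ball $\|\mathbf W-\mathbf S\|_\infty\le r$. A trajectory in $\mathcal C$ with $\Delta h>0$ cannot leave $\mathcal C$ while it stays in this ball.*

*Proof.* Near $\mathbf S$, equation (2) gives
$$\frac d{dt}\Delta h=-c^+\int_{h^-}^{h^+}e-u'(h^-)\,\Delta c,\qquad \frac d{dt}\Delta c=-\int_{h^-}^{h^+}u'.$$
At $\mathbf S$ we have $u'(h_*)=0$. Choose $r$ and $\lambda$ so that, throughout the ball, $-c^+e\ge2\lambda$ and $|u'|\le\lambda/2$ on $[h_*-r,h_*+r]$. In $\mathcal C$ we then have $\frac d{dt}\Delta h\ge\lambda\Delta h$ and $|\frac d{dt}\Delta c|\le\lambda\Delta h/2$. Both claims follow. ∎

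The next proposition shows that any cell can be split, in any proportion.

**Proposition 4.** *Let $\Xi$ have $n\ge n_0$ cells, with $L_n<L_{n-1}$, and let $\Xi'$ be obtained by adding one point to $\Xi$. Let $\mathbf W(t)\in V_\Xi$ be a solution converging to $\mathbf S_\Xi$, and let $r>0$. For every sufficiently large $T$ and every $\eta>0$, there are a solution $\mathbf W'(t)\in V_{\Xi'}$ and a time $T'>T$ such that*

1. $\|\mathbf W'-\mathbf W\|_\infty\le\eta$ *on* $[0,T]$;
2. $\|\mathbf W'-\mathbf S_\Xi\|_\infty\le r$ *on* $[T,T']$;
3. $\mathbf W'(T')\in\Omega_{\Xi'}$.

*Proof.* Regard $\mathbf S_\Xi$ as a state in $V_{\Xi'}$, and mark the left and right parts of the divided cell by $-$ and $+$. Decrease $r$ so that Proposition 3 applies. Decrease it further so that, in the ball, all $c_j$ are positive, all knots lie in $(0,1)$, and knots coming from different cells of $\Xi$ keep their order.

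Consider the compact shell
$$\{\mathbf W\in\mathcal C:\ r/2\le\|\mathbf W-\mathbf S_\Xi\|_\infty\le r\}.$$
It contains no stationary state. Indeed, if $\Delta h>0$ then $\Delta h$ increases. If $\Delta h=0$, then the state is an ordered element of $V_\Xi$ different from $\mathbf S_\Xi$. So the speed is bounded below on the shell, and by (3) crossing the shell decreases the loss by at least some $\beta>0$.

For large $T$ we have $\|\mathbf W(T)-\mathbf S_\Xi\|_\infty<r/2$ and $L(\mathbf W(T))<L_n+\beta$. Define $\mathbf W'(T)$ by slightly increasing $h^+$ in $\mathbf W(T)$. If the increase is small enough, both inequalities persist, and the solution through this state extends back to $t=0$ and satisfies property 1.

After time $T$, the difference $\Delta h$ grows exponentially. So the solution reaches the boundary of the ball at a first time $T'$, without having left $\mathcal C$. At that time it is ordered. It has also crossed the shell, so its loss is below $L_n$. ∎

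Applied to the constant solution $\mathbf S_\Xi$, the proposition gives $L_{n+1}<L_n$. By induction, (10) holds for all $n\ge n_0$. In particular, the new solution $\mathbf W'$ converges to $\mathbf S_{\Xi'}$, and the construction can be repeated.

**Proposition 5.** *Let $(\Xi_n)_{n\ge n_1}$ be nested sets, where $\Xi_n$ has $n$ cells and $n_1\ge n_0$. Let $\mathbf W^{n_1}$ be a solution starting in $\Omega_{\Xi_{n_1}}$, and let $\epsilon>0$. Then there are solutions $\mathbf W^n(t)\in V_{\Xi_n}$, a solution $\mathbf W$, and times $T_n<T_n'<T_{n+1}$ tending to infinity, such that for all $n\ge n_1$:*

1. $\|\mathbf W-\mathbf W^n\|_\infty\le\epsilon2^{-n}$ *on* $[0,T_n]$;
2. $\|\mathbf W^{n+1}-\mathbf S_{\Xi_n}\|_\infty\le2^{-n}$ *on* $[T_n,T_n']$;
3. $\mathbf W^{n+1}(t)\in\Omega_{\Xi_{n+1}}$ *for* $t\ge T_n'$.

*In particular, $\|\mathbf W(T_n)-\mathbf S_{\Xi_n}\|_\infty\to0$.*

*Proof.* Obtain $\mathbf W^{n+1}$ from $\mathbf W^n$ by Proposition 4, with $r=2^{-n}$, $\eta=\epsilon2^{-n-1}$, and $T_n$ exceeding all earlier times by at least 1. The solutions $\mathbf W^n$ converge in $L^\infty$, uniformly on bounded time intervals. Their limit $\mathbf W$ solves (2), and summing the errors $\eta$ gives property 1. ∎

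### 2.5 Steering through the global minimizers

In the state $\mathbf S_\Xi$ the numbers $a_j,h_j$ are fixed by $n$, while the masses $m_j$ are free. This freedom is enough to approximate every element of $\mathcal M$, whatever cuts have already been made.

**Proposition 6.** *Let $\pi\in\mathcal M$, let $\Xi\subset(0,1)$ be finite, and let $\epsilon>0$. For all large $n$ there is $\Xi'\supset\Xi$ with $n$ cells such that the law of $\mathbf S_{\Xi'}$ is within $\epsilon$ of $\pi$.*

*Proof.* We first show that the distributions (4) are dense in $\mathcal M$. Divide $[0,1]$ into intervals $I$ of length at most $\sigma$. Replace $c$ by its conditional expectation with respect to a finite partition that refines the strips $[0,\infty)\times I$. For a suitable partition this changes $c$ by at most $\sigma$ in $L^2(\pi)$. The mean of $c$ over each strip is positive. So a convex combination with this mean makes all values positive, at a further cost of at most $\sigma$.

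On the strip over $I$ we now have finitely many values $\gamma_i>0$, taken with masses $\mu_i$, and $\sum_i\mu_i\gamma_i=\int_If''$. Divide $I$ into intervals $I_i$ with $\int_{I_i}f''=\mu_i\gamma_i$, and set $\gamma=\gamma_i$ on $I_i$. Then $\pi[\gamma]$ gives mass $\mu_i$ to $\{\gamma_i\}\times I_i$, so $\operatorname{dist}(\pi,\pi[\gamma])\le3\sigma$.

We may therefore assume that $\pi=\pi[\gamma]$. Let $a_j,h_j$ describe the stationary spline with $n$ knots. By (7),
$$f'(h_j)\le a_1+\dots+a_j\le f'(h_{j+1}).$$
With part 2 of Proposition 1, this shows that $\sum_ja_j\delta_{h_j}$ converges weakly to $f''(h)\,dh$.

Divide the knot interval $[0,1]$ into consecutive intervals $J_i$ whose $\pi$-masses are the lengths of the cells of $\Xi$. For $h_j\in J_i$ set
$$m_j=\nu_i\,a_j/\gamma(h_j),$$
where $\nu_i$ is chosen so that these masses add up to the length of the $i$th cell. The masses define a set $\Xi'\supset\Xi$. The weak convergence gives $\nu_i\to1$. In $\mathbf S_{\Xi'}$ we have $c_j=\gamma(h_j)/\nu_i$. So its law converges weakly to $\pi[\gamma]$ with uniformly bounded support, and hence in the distance $\operatorname{dist}$. ∎

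*Proof of Theorem 1.* Choose a sequence $\pi^1,\pi^2,\dots$ in $\mathcal M$ such that every tail is dense in $\mathcal M$. By Proposition 6, there is a set $\Xi_{n_1}$ whose stationary state has law within $\epsilon/2$ of $\pi$. Apply the proposition repeatedly to get strictly larger sets, the $k$th of which has a stationary state with law within $1/k$ of $\pi^k$. Adding the new points one at a time gives a nested sequence $(\Xi_n)$.

Apply Proposition 5 with $\mathbf W^{n_1}\equiv\mathbf S_{\Xi_{n_1}}$ and tolerance $\epsilon/2$. The law $p_t$ of the resulting solution starts within $\epsilon$ of $\pi$ and accumulates at every element of $\mathcal M$. The loss is continuous and nonincreasing, so it tends to zero. ∎

## 3 Application to the ground truth $x^2$

### 3.1 Pointlike initial distributions

Let $f(x)=x^2$ and $\kappa=1/\sqrt6$. Then $E(h,d)=d^2/6$, and for every $n\ge1$ the system (8) has exactly one solution:
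$$d_j=\frac1{n+\kappa},\qquad h_1=\frac\kappa{n+\kappa}.$$
These are the equidistant knots of [18]. Since $L_1<L_0$, we can take $n_0=1$. The squared regression error on an interval of length $d$ is $d^5/180$, so (10) gives
$$L_n=\frac1{360(n+\kappa)^4}.\tag{11}$$
This formula also gives the correct value $L_0=1/10$.

Fix a point $\mathbf w_0$ with $L(\delta_{\mathbf w_0})<1/10$, for example the one-knot stationary point $\big(\frac{4+\sqrt6}5,\frac{\sqrt6-1}5\big)$. Such a point has $c>0$ and $h<1$, so the constant state $\mathbf w_0$ belongs to $\Omega_\emptyset$. We can thus run the proof of Theorem 1 from $n_1=1$. It follows that *a trajectory accumulating at all of $\mathcal M$ can start from a distribution supported in any prescribed neighborhood of $\mathbf w_0$.*

### 3.2 A limit cycle

The set $\mathcal M$ is unbounded, and so are the trajectories of Theorem 1. We now show that bounded weights can wander too. For $0\le\theta\le1$ let $\pi_\theta=\pi[\gamma_\theta]$, where
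$$\gamma_\theta(h)=\begin{cases}4/(1+\theta),&h<2\theta/(1+\theta),\\ 2/(1+\theta),&h\ge2\theta/(1+\theta).\end{cases}$$
Both $\pi_0$ and $\pi_1$ are the uniform distribution on $\{2\}\times[0,1]$, and there are no other coincidences. So this is a simple closed curve of global minimizers. We extend it periodically to $\theta\in\mathbb R$.

**Theorem 2.** *Every neighborhood of $\mathbf w_0$ supports a non-atomic distribution $p_0$ such that all $p_t$ are supported in one compact set, and*
$$\operatorname{dist}(p_t,\pi_{\theta(t)})\to0$$
*for a continuous nondecreasing function $\theta(t)\to\infty$.*

For the proof we need to control the transitions uniformly in $n$. The following estimates are proved in Appendix A.3.

**Proposition 7.** *For large $n$, every state in a region $\Omega_\Xi$ with $n$ cells has the following properties, with constants independent of $n$ and $\Xi$.*

1. *$|h_j-j/n|\le Cn^{-1/2}$ for $j\ge2$.*
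2. *For each $\sigma>0$, we have $|na_j-2|\le\sigma$ for all but $C_\sigma$ indices $j$.*
3. *$a_j\le C/n$ for $j<n$. Moreover, either $a_n\le C/n$ or $\frac d{dt}\big(c_n^2-\frac12(1-h_n)^2\big)<0$.*
4. *If $h_1\le-1$, then $a_1\le C/n^2$, $h_2\ge1/(Cn)$ and $a_2\ge1/(Cn)$.*

*Proof of Theorem 2.* We halve the cells from left to right, generation after generation. That is, $\Xi_n$ consists of the first $n-1$ terms of the sequence $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$ Apply Proposition 5 with $\mathbf W^1(0)\equiv\mathbf w_0$ and a small $\epsilon$.

Write $n=2^k(1+\vartheta)$ with $0\le\vartheta<1$, and put $\theta_n=k+\vartheta$. The first $2\vartheta n/(1+\vartheta)$ cells of $\Xi_n$ have length $(1+\vartheta)/(2n)$, and the others have length $(1+\vartheta)/n$. Thus $1/(2n)\le m_j\le2/n$. Moreover,
$$\pi_{\theta_n}\ \text{ gives mass }m_j\text{ to }\ \Big\{\frac2{nm_j}\Big\}\times\Big[\frac{j-1}n,\frac jn\Big].\tag{12}$$

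We claim that $\mathbf W^n$ is bounded on $[T_{n-1},\infty)$, uniformly for large $n$. Until time $T'_{n-1}$ it is close to $\mathbf S_{\Xi_{n-1}}$, and these states are uniformly bounded. Afterwards it lies in $\Omega_{\Xi_n}$. There $0<h_j<1$ for $j\ge2$ by (9), and $0<c_j\le C$ for $j<n$ by Proposition 7. Two coordinates remain.

- Whenever $c_n$ exceeds a fixed constant, $c_n^2-\frac12(1-h_n)^2$ decreases. So $c_n$ is uniformly bounded.
- Whenever $h_1\le-1$, part 4 of Proposition 7 allows us to apply inequality (14) of Appendix A.2. It gives $\frac d{dt}(h_1^2-c_1^2)\le Cn^5|\dot L|$. Inside $\Omega_{\Xi_n}$ the loss decreases by at most $L_{n-1}-L_n\le Cn^{-5}$. So $h_1$ is uniformly bounded.

This proves the claim. Since $\mathbf W$ is close to $\mathbf W^n$ on $[T_{n-1},T_n]$, it is bounded for all time.

By (12) and parts 1 and 2 of Proposition 7, uniformly bounded states in $\Omega_{\Xi_n}$ have laws within $o(1)$ of $\pi_{\theta_n}$. This applies to $\mathbf S_{\Xi_n}$, and to $\mathbf W^n(t)$ for $t\ge T'_{n-1}$. Since $\theta_n-\theta_{n-1}\to0$, Proposition 5 gives
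$$\sup_{T_{n-1}\le t\le T_n}\operatorname{dist}(p_t,\pi_{\theta_n})\to0.$$
Define $\theta(t)$ by linear interpolation of the values $\theta(T_n)=\theta_n$.

Finally, an atom of $p_0$ would persist in every $p_t$, and by compactness in every limit point. Since $\pi_\theta$ has no atoms, neither does $p_0$. ∎

The cycle is visible at finite width. For $N=2^k$ all cells are equal, so $\mathbf W^N$ is an ordinary gradient flow trajectory of a network of width $N$. It starts near $\mathbf w_0$, its weights are bounded independently of $N$, and it follows the loop $\log_2N-O(1)$ times before converging.

### 3.3 Generic initial distributions

Let $K\subset\mathbb R^2$ be a closed bounded rectangle with nonempty interior. Let $\mathcal P(K)$ be the compact metric space of distributions on $K$. Output weights of both signs are now allowed. Note that the best affine approximation of $x^2$ has loss $1/360$.

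**Theorem 3.** *For all $p_0\in\mathcal P(K)$ outside a meager set, either $L(p_t)\ge1/360$ for all $t$, or the second moment of $p_t$ is unbounded. In particular, the initial distributions whose trajectories converge in the distance $\operatorname{dist}$ to a global minimizer form a meager set.*

We use the following form of the Łojasiewicz inequality [10] (see also [9]). If $\Phi>0$ is a $C^1$ semialgebraic function on a bounded open set, then there is $\alpha<1$ such that $|\nabla\Phi|\ge\Phi^\alpha/C$ wherever $\Phi$ is small enough.

On $V_\Xi$ the loss is $C^1$ and piecewise polynomial, and (2) is its gradient flow in the $L^2$ metric. Fix a ball and a level $\ell$, and apply the inequality to $\Phi=L-\ell$. For small $\eta$, any arc of a trajectory that lies in the ball and satisfies $\ell\le L\le\ell+\eta$ then has length at most $C\eta^{1-\alpha}$. In particular, bounded trajectories in $V_\Xi$ converge.

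*Proof.* We first list the stationary values of the loss for states with finitely many cells, following [18]. Let $k_1<\dots<k_M$ be the distinct knots in $(0,1)$ of the cells with $c\ne0$, and let $k_{M+1}=1$. As in Proposition 1, $\widehat f$ is the regression line on each $[k_i,k_{i+1}]$. On $[0,k_1]$ it is the regression line if some cell has $c\ne0$ and $h\le0$, and it is zero otherwise. Continuity at the knots then gives
$$L=\frac1{360(M+1)^4}\qquad\text{or}\qquad L=\frac1{360(M+\kappa)^4}.$$
These values accumulate only at 0. If $L<1/360$, then $M\ge1$, $e(k_1)<0$, and the slope of $\widehat f$ increases at $k_1$. So some cell with knot $k_1$ has $c>0$.

Let $F_R$ be the closed set of $p_0$ for which the second moment never exceeds $R$. Let $O$ be the open set of $p_0$ for which the loss eventually falls below $1/360$. It suffices to show that each $F_R\cap O$ is nowhere dense. If this fails, then $F_R\cap O$ contains a nonempty open set $U$.

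The set $U$ contains a distribution with finitely many atoms, say $N$, all in the interior of $K$. Let $\mathcal A$ be the set of states with finitely many cells, values in the interior of $K$ and law in $U$, such that some $N$ cells have total length greater than $1-\sigma$. This set is nonempty for every $\sigma>0$.

Consider a trajectory starting in $\mathcal A$. The $N$ chosen cells, together with all neurons whose knots lie outside $(0,1)$, produce a function with at most $N+1$ affine pieces. By the Cauchy–Schwarz inequality, the other neurons contribute at most $\sqrt{\sigma R}$. Fix $\sigma$ so small that the loss along all such trajectories has a common positive lower bound.

Each of these trajectories is bounded, and hence converges to a stationary state. Only finitely many limiting losses can occur. Choose a trajectory with the least one, $\ell<1/360$, and let $\mathbf S$ be its limit. Take a cell that has $c>0$ and knot $k_1$ in $\mathbf S$. Cut off a piece of it so short that the condition on the $N$ cells still holds.

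At a late time $T$, slightly increase the knot of this piece. For a small enough increase, the perturbed solution still starts in $\mathcal A$. By the minimality of $\ell$, its loss never falls below $\ell$. If $T$ is large and the increase is small, the length estimate keeps this solution in the ball of Proposition 3 around $\mathbf S$ for all $t\ge T$. But in that ball $\Delta h$ grows exponentially, a contradiction. ∎

## A Supplementary material

### A.1 Uniqueness of the stationary spline (Proposition 1)

Constants in this subsection depend only on $f$. Extend $q=f''$ to a smooth function on $\mathbb R$ lying between two positive constants, and introduce the coordinate $z(h)=\int_0^hq^{2/5}$. For $z=z(h)$ and $z+\tau=z(h+d)$, define
$$G(z,\tau)=q(h)^{-1/10}\,d\,\Big(12\int_0^1y(1-y)^2q(h+yd)\,dy\Big)^{1/2},\qquad F(z)=q(h)^{-1/10}\sqrt{12f(h)}.$$
The function $G$ is smooth, and $G/\tau$ lies between two positive constants. Both $G$ and $\tau$ have the expansion
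$$q(h)^{2/5}\Big(d+\frac{q'(h)}{5q(h)}\,d^2\Big)+O(d^3).$$
Hence $G(z,\tau)=\tau+\tau^3\Gamma(z,\tau)$ with a smooth $\Gamma$. By (1), $F$ is smooth on $[0,z(1)]$, is comparable to $z$, and satisfies $F'(0)>0$.

With $z_j=z(h_j)$ and $\tau_j=z_{j+1}-z_j$, the system (8) becomes
$$G(z_1,\tau_1)=F(z_1),\qquad G(z_j,\tau_j)+G(z_j,-\tau_{j-1})=0\quad(2\le j\le n).\tag{13}$$
The second equation shows first that $\tau_j$ and $\tau_{j-1}$ are comparable, and then that $|\log(\tau_j/\tau_{j-1})|\le C\tau_j^2$. Since $\sum_j\tau_j^2\le z(1)^2$, all the $\tau_j$ are comparable to each other. Thus $\tau_j\le C/n$, and the first equation gives $z_1\le C/n$. This proves part 2.

Now take two solutions with the same $n$. Let $\zeta_j$ and $\eta_j$ be the differences of their values of $z_j$ and $\tau_j$, and let $\eta=\max_j|\eta_j|$. Since $\zeta_{n+1}=0$, we have $\zeta_j=-\sum_{i\ge j}\eta_i$, and so $|\zeta_j|\le n\eta$. Subtracting the two copies of the second equation in (13) gives
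$$|\eta_j-\eta_{j-1}|\le C\big(n^{-2}\eta+n^{-3}|\zeta_j|\big)\le Cn^{-2}\eta.$$
So any two of the $\eta_j$ differ by at most $C\eta/n$. For large $n$ this implies $|\zeta_1|=|\sum_j\eta_j|\ge n\eta/2$.

On the other hand, the first equation in (13), together with $F'(0)>0$ and $z_1\le C/n$, gives $|\zeta_1|\le C\eta$. Therefore $\eta=0$ for large $n$. The knots determine the regression lines, and these determine the $a_j$. This proves part 3. ∎

### A.2 The leftmost knot (Proposition 2)

Let $q_0=\min f''$. Consider a state in $\Omega_\Xi$ and put $b=h_2\in(0,1]$. We claim that if $h_1\le-1$ and $a_1\le q_0b/4$, then
$$\frac d{dt}(h_1^2-c_1^2)\le\frac{72\,c_1(1+c_2^{-2})}{q_0\,b^4\min_jm_j}\,|\dot L|.\tag{14}$$
For $n=1$ we have $b=1$ and $u(b)=u'(b)=0$, and the term $c_2^{-2}$ is omitted.

Since $u$ is affine on $[h_1,0]$, equation (2) gives
$$\frac d{dt}(h_1^2-c_1^2)=2c_1\big(u(h_1)-h_1u'(h_1)\big)=2c_1u(0).$$
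On $[0,b]$ the prediction has slope $a_1$. By (7), the regression line of $f$ has slope at least $q_0b/2$. With $\beta=q_0b^4/48$, integration by parts gives
$$u(0)-u(b)+\frac b2\big(u'(0)+u'(b)\big)=\int_0^b\Big(x-\frac b2\Big)e(x)\,dx\le-\beta.$$
Substitute $u'(0)=(u(0)-u(h_1))/|h_1|$, and put $A=|u(h_1)|+|u(b)|+|u'(b)|$. We obtain
$$\Big(1+\frac b{2|h_1|}\Big)u(0)\le A-\beta,\qquad\text{hence}\qquad u(0)\le(A-\beta)_+\le\frac{A^2}{4\beta}.$$
By (2) and (3), $A^2\le3(1+c_2^{-2})|\dot L|/\min_jm_j$. This proves (14).

Along a fixed trajectory in $\Omega_\Xi$, the proof of Proposition 2 shows that $c_1$ is bounded above, that $b$ and $c_2$ are bounded below by positive constants, and that $a_1\le C/(1-h_1)$. So there is $H$ such that (14) applies, with a bounded coefficient, whenever $h_1\le-H$. Integrate over any time interval on which $h_1\le-H$. The quantity $h_1^2$ increases there by at most $\sup c_1^2+CL_{n-1}$. Thus $h_1$ is bounded. ∎

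### A.3 Splines with loss below $L_{n-1}$ (Proposition 7)

Here $f(x)=x^2$. By (9), only the first knot can be nonpositive. Let $I_0=[0,\max(h_1,0)]$ and $I_j=[h_j,h_{j+1}]\cap[0,1]$ for $1\le j\le n$. Let $d_j$ and $x_j$ be the length and the midpoint of $I_j$, and put $y_j=(n+1)d_j$. On $I_j$, let $r_j$ be $\widehat f$ minus the regression line of $f$, and let $\rho_j$ be the slope of $r_j$. If $d_0=0$, set $r_0=\rho_0=0$. By orthogonality,
$$2L=\frac1{180}\sum_{j=0}^nd_j^5+\sum_{j=0}^n\|r_j\|_{L^2(I_j)}^2,\qquad \|r_j\|_{L^2(I_j)}^2\ge\frac{\rho_j^2d_j^3}{12}.$$
We have $\sum_j(y_j-1)=0$, and $y^5\ge1+5(y-1)+4(y-1)^2$ for $y\ge0$. Therefore $L<L_{n-1}$ and (11) imply
$$\sum_j(y_j-1)^2\le C,\qquad \sum_j\|r_j\|_{L^2(I_j)}^2\le Cn^{-5},\qquad \sum_jy_j^3(n\rho_j)^2\le C.\tag{15}$$
In particular, all $d_j\le C/n$.

*Parts 1 and 2.* For $j\ge2$ we have $h_j=\sum_{i<j}d_i$, so part 1 follows from (15) by the Cauchy–Schwarz inequality. The slope of $\widehat f$ on $I_j$ is
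$$v_j=a_1+\dots+a_j=2x_j+\rho_j.$$
Hence $a_j=d_{j-1}+d_j+\rho_j-\rho_{j-1}$, and part 2 also follows from (15).

*Part 3.* On $[0,h_{n-1}]$ only $n-2$ terms are active. Rescaling this interval gives $h_{n-1}^5L_{n-2}\le L<L_{n-1}$, so $1-h_{n-1}\ge1/(Cn)$. Thus $\max(y_{n-1},y_n)\ge y_*$ for an absolute constant $y_*\in(0,\frac12)$.

Call $I_j$ long if $y_j\ge y_*$. By (15), only boundedly many intervals are not long, and $|\rho_j|\le C/n$ on the long ones. The slopes $v_j$ are nonnegative and increasing. Comparison with the nearest long interval at or before $I_j$, or with 0 if there is none, gives $v_j\ge2x_j-C/n$ for all $j$. Comparison with the nearest long interval at or after $I_j$ gives $v_j\le2x_j+C/n$ for $j<n$.

It follows that $a_j\le C/n$ for $j<n$, and also for $j=n$ if $\rho_n\le0$. If instead $\rho_n>0$, then (2) gives
$$\frac d{dt}\Big(c_n^2-\frac{d_n^2}2\Big)=-c_n\big(2u(h_n)+d_nu'(h_n)\big)=-2c_n\int_{I_n}(x-x_n)e\,dx=-\frac{c_n\rho_nd_n^3}6<0.$$

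*Part 4.* Let $h_1\le-1$ and $b=h_2$, so that $I_1=[0,b]$. By the convexity of $d^5$, a function with $k$ affine pieces on an interval of length $y$ has loss at least $y^5/(360k^4)$ there. Applying this to $[b,1]$ gives
$$(1-b)^5(n-1)^{-4}<(n-1+\kappa)^{-4},$$
so $b\ge1/(Cn)$.

By (15), both $e$ and $f$ have squared norm at most $Cn^{-5}$ on $I_1$. Since $\widehat f\ge a_1$ there, we get $a_1^2b\le Cn^{-5}$, and hence $a_1\le C/n^2$.

Finally, the function $\widehat f(x)-a_2(b-x)_+$ has no knot at $b$, so it has at most $n-1$ affine pieces on $[0,1]$. Its loss is therefore at least
$$\frac1{360(n-1)^4}\ge L_{n-1}+\frac{n^{-5}}C.$$
But its loss exceeds $L$ by at most
$$a_2b^{3/2}\|e\|_{L^2(I_1)}+a_2^2b^3\le C\big(na_2+(na_2)^2\big)n^{-5}.$$
Since $L<L_{n-1}$, we conclude that $na_2\ge1/C$. ∎
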